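\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{lemma}[subsubsection]{Lemma}

\theoremstyle{definition}
\newtheorem{example}[subsubsection]{Example}
\newtheorem{definition}[subsubsection]{Definition}
\newtheorem{remark}[subsubsection]{Remark}

\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Or}{\mathrm{O}}
\newcommand{\SMG}{\mathrm{SMG}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}

\title[How many variables determine a $\Lambda$-distribution?]{How many variables determine the $\Lambda$-distribution of a finite matrix group?}
\author{Claude}
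\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $\sigma$-moment generating function of a finite subgroup of $\GL_n(\CC)$ is a symmetric power series encoding its $\Lambda$-distribution, i.e., the law of the eigenvalues of a random element. In one variable it is the Molien series, and $n$ variables always determine it. We show that this bound is asymptotically sharp: for all large $n$, there are diagonal $2$-groups with different $\Lambda$-distributions whose series agree in $n-O(n(\log\log n)^2/\log n)$ variables. The same groups give spherical orbifolds of dimension $2n-1$ that are isospectral on the Schur bundles of all partitions with at most $(1-o(1))n$ rows, but not on every Schur bundle. This is also asymptotically sharp. For lens spaces we obtain about $n/3$ rows when $n+3$ is prime. For permutation groups of degree $n$, we show that $O(\sqrt n)$ variables suffice and that order $\log n/\log\log n$ can be necessary.
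\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $G\leq \GL_n(\CC)$ be a finite group. Its \emph{$\Lambda$-distribution}, in the sense of Howe \cite{Howe}, assigns to each symmetric function its average value on the eigenvalues of the elements of $G$. These averages are recorded by the \emph{$\sigma$-moment generating function}
\begin{equation}\label{eq.smg}
\SMG_G=\sum_\tau \dim(\mathrm{Sym}^\tau\CC^n)^G\, m_\tau=\frac{1}{\#G}\sum_{g\in G}\prod_{i\geq 1}\frac{1}{\det(1-t_ig)},
\end{equation}
where $\mathrm{Sym}^\tau=\bigotimes_i\mathrm{Sym}^{\tau_i}$ and $m_\tau$ is the monomial symmetric function in $t_1,t_2,\ldots$. The second equality is the Molien formula of Poly Mathews Jr.\ \cite[\S3.3]{PMJ}. Those authors evaluate $\SMG_G$ for several families of finite groups and present it as an extension of the Molien series, which is what remains when $t_2=t_3=\cdots=0$.

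We ask how much of this extension is needed. Keeping only $t_1,\ldots,t_k$ amounts to working modulo the $m_\tau$ with more than $k$ parts, and gives the multigraded Hilbert series of the invariants of $k$ copies of $\CC^n$. Let $\kappa(n)$ be the least $k$ for which this series determines the $\Lambda$-distribution among finite subgroups of $\GL_n(\CC)$.

Schur functors with more than $n$ rows vanish on $\CC^n$, so $\kappa(n)\leq n$. For compact groups this bound is trivially attained, by the pair $\mathrm{SU}(n)\leq\mathrm{U}(n)$. Finite groups allow no such nested example, because the Molien series already determines $\#G$. Still, they can agree in several variables.

\begin{example}\label{example.intro}
Let $\zeta=e^{2\pi i/25}$, and let $G$ and $H$ be generated by $\diag(\zeta,\zeta^6,\zeta^{11})$ and $\diag(\zeta,\zeta^6,\zeta^{16})$. Then $\SMG_G$ and $\SMG_H$ agree in two variables, in every degree, but their difference begins with the Schur function $s_{(2,2,1)}$. Thus $\kappa(3)=3$. See Example~\ref{example.half}.
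\end{example}

Two finite subgroups of $\GL_n(\CC)$ have the same $\Lambda$-distribution exactly when they are almost conjugate, i.e., related by a bijection preserving eigenvalues. The closest earlier work comes from spectral geometry:
\begin{itemize}
\item Ikeda \cite{Ikeda} constructed isospectral non-isometric lens spaces. Their groups have the same Molien series and are not almost conjugate.
\item Lauret, Miatello, and Rossetti \cite{LMR} found non-isometric lens spaces that are isospectral on forms of every degree, answering a question of Wolf. DeFord and Doyle \cite{DD} extended the construction and expressed it as equality of the averages of $\det(1+vg)/\det(1-tg)$.
\item Colantonio \cite{Col} recently gave spherical space forms with non-cyclic fundamental group that are isospectral but not strongly isospectral.
\end{itemize}
These results concern series with a single determinant in the denominator. We know of no previously recorded lower bound for $\kappa(n)$ that tends to infinity.

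\subsection{Contributions}
We prove three results.
\begin{enumerate}
\item In Theorem~\ref{thm.main}, we determine $\kappa(n)$ asymptotically:
\[ n-O\left(\frac{n(\log\log n)^2}{\log n}\right)\leq\kappa(n)\leq n. \]
The lower bound comes from diagonal $2$-groups. It still holds if any fixed number of determinants is inserted in the numerator of \eqref{eq.smg}.
\item In Theorem~\ref{thm.perm}, we show that $O(\sqrt n)$ variables suffice for finite subgroups of $\GL_n(\QQ)$, and that order $\log n/\log\log n$ variables can be necessary even for permutation groups.
\item In Theorem~\ref{thm.spectral}, we obtain, for large $n$, spherical orbifolds of dimension $2n-1$ that are isospectral on all Schur bundles with at most $(1-o(1))n$ rows, but not on all Schur bundles. This is impossible with $n-1$ rows. For lens spaces with $n+3\geq 7$ prime, we reach $\lfloor (n-1)/3\rfloor$ rows.
\end{enumerate}
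We do not determine the size of $n-\kappa(n)$, and the bounds for permutation groups and for lens spaces do not match.

Several ingredients are borrowed. Deleting a few eigenvalues from a full set of roots of unity, so that a large denominator is traded for a small numerator, goes back to Ikeda \cite{Ikeda}. The lens spaces we use belong to the family studied in \cite{LMR,DD}; what is new is their agreement in many variables. Our counting arguments are of the type used for Siegel's lemma, and our use of parity constraints is in the spirit of Cai, F\"urer, and Immerman \cite{CFI}.

\subsection{Organization}
Notation and the upper bound are in \S\ref{s.prelim}. Theorems~\ref{thm.main} and \ref{thm.perm} are stated and proved in \S\ref{s.lower}. In \S\ref{s.spectral} we pass to spectra, prove Theorem~\ref{thm.spectral}, and give explicit examples.

\section{Preliminaries}\label{s.prelim}

In this section we restate the problem in terms of a polynomial ring.

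\subsection{Partitions and roots of unity}
For a partition $\lambda=(\lambda_1\geq\lambda_2\geq\cdots)$, the \emph{rows} are its non-zero parts. We write $s_\lambda$ for the Schur function, $h_\lambda$ for the complete symmetric function, and $S_\lambda$ for the Schur functor. The group of $r$th roots of unity is $\mu_r$, and $\Sigma_n$ is the symmetric group, viewed as a group of permutation matrices.

\subsection{Eigenvalue enumerators}
Let $\mathcal P$ be the polynomial ring over $\QQ$ with one variable $x_\zeta$ for each root of unity $\zeta$. If $g$ is a matrix of finite order with eigenvalues $\zeta_1,\ldots,\zeta_n$, put $x^g=x_{\zeta_1}\cdots x_{\zeta_n}$. For a finite set $S$ of such matrices and a finite matrix group $G$, put
\[ Z(S)=\sum_{g\in S}x^g,\qquad Z_G=\frac{Z(G)}{\#G}. \]
Symmetric polynomials separate multisets of size $n$. By interpolation, two finite subgroups $G,H\leq\GL_n(\CC)$ therefore have the same $\Lambda$-distribution if and only if $Z_G=Z_H$.

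For $G\leq\mathrm U(n)$, let $G_\RR\leq\SO(2n)\leq\GL_{2n}(\CC)$ be the same group acting on $\CC^n=\RR^{2n}$. Then $Z_{G_\RR}=\rho(Z_G)$, where $\rho$ is the ring endomorphism of $\mathcal P$ with $\rho(x_\zeta)=x_\zeta x_{1/\zeta}$.

\subsection{Finitely many variables}
For $k,l\geq 0$, define a ring homomorphism
\[ \ev_{k,l}:\mathcal P\to\CC(t_1,\ldots,t_k,v_1,\ldots,v_l),\qquad x_\zeta\mapsto\frac{\prod_{j=1}^l(1-\zeta v_j)}{\prod_{i=1}^k(1-\zeta t_i)}. \]

\begin{definition}
For finite $G,H\leq\GL_n(\CC)$, we write $G\equiv_{k,l}H$ if $\ev_{k,l}(Z_G)=\ev_{k,l}(Z_H)$.
\end{definition}

By \eqref{eq.smg}, $G\equiv_{k,0}H$ says that $\SMG_G$ and $\SMG_H$ agree in $k$ variables. The relation $\equiv_{1,1}$ is the Hodge equivalence of \cite{DD}. In general, we have the Cauchy identity
\[ \prod_{a=1}^n\frac{\prod_j(1+z_av_j)}{\prod_i(1-z_at_i)}=\sum_\lambda s_\lambda(z)\,hs_\lambda(t;v), \]
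in which the hook Schur functions $hs_\lambda$ vanish for $\lambda_{k+1}>l$ and the remaining ones are linearly independent \cite[\S6]{BR}. Hence $G\equiv_{k,l}H$ if and only if
\begin{equation}\label{eq.hook}
\dim(S_\lambda\CC^n)^G=\dim(S_\lambda\CC^n)^H\quad\text{whenever }\lambda_{k+1}\leq l.
\end{equation}

\begin{lemma}\label{lemma.upper}
Let $G$ and $H$ be finite subgroups of $\GL_n(\CC)$, or finite subgroups of $\SO(2n)$. If $G\equiv_{n,0}H$, then $Z_G=Z_H$.
\end{lemma}
\begin{proof}
In the first case, the $s_\lambda$ with at most $n$ rows span the symmetric polynomials in the eigenvalues. In the second, the eigenvalues have the form $z_1^{\pm1},\ldots,z_n^{\pm1}$. For $\lambda$ with at most $n$ rows, $s_\lambda(z,z^{-1})$ has leading monomial $z^\lambda$, so these functions span the Laurent polynomials invariant under permuting and inverting the $z_a$. In both cases \eqref{eq.hook} shows that every symmetric function has the same average on $G$ and $H$.
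\end{proof}

\subsection{Galois conjugation}\label{ss.galois}
Let $\mathcal P_2\subseteq\mathcal P$ be the subalgebra generated by the $x_\zeta$ with $\zeta$ of $2$-power order. For odd $u$, let $\psi_u$ be the automorphism $x_\zeta\mapsto x_{\zeta^u}$ of $\mathcal P_2$. It commutes with $\rho$, and $\rho\psi_{-1}=\rho$. The map $\ev_{k,l}$ intertwines $\psi_u$ with the Galois automorphism $\zeta\mapsto\zeta^u$ acting on coefficients. Consequently, the kernels of $\ev_{k,l}$ and $\ev_{k,l}\circ\rho$ in $\mathcal P_2$ are ideals stable under every $\psi_u$.

\section{Finite groups that agree in many variables}\label{s.lower}

The results are stated in \S\ref{ss.results}. Two tools are developed in \S\ref{ss.tools}, and the proofs are in \S\ref{ss.proofs}.

\subsection{The main results}\label{ss.results}

\begin{maintheorem}[Almost $n$ variables are needed]\label{thm.main}
Fix an integer $l\geq 0$. There is a constant $C_l$ such that, for every sufficiently large $n$, there exist an integer
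\[ k\geq n-C_l\,\frac{n(\log\log n)^2}{\log n} \]
and finite $2$-groups $G,H$ of diagonal matrices in $\GL_n(\CC)$ with the following properties.
\begin{enumerate}
\item $G\equiv_{k,l}H$, but $G$ and $H$ have different $\Lambda$-distributions.
\item $G_\RR\equiv_{k,l}H_\RR$, but $G_\RR$ and $H_\RR$ have different $\Lambda$-distributions.
\end{enumerate}
Neither property can hold with $k=n$. In particular, $\kappa(n)/n\to1$.
\end{maintheorem}

Groups with rational characteristic polynomials need far fewer variables, though still an unbounded number.

\begin{maintheorem}[Rational groups and permutation groups]\label{thm.perm}
There are absolute constants $c,C>0$ for which the following hold.
\begin{enumerate}
\item If $G,H\leq\GL_n(\QQ)$ are finite and $G\equiv_{k,0}H$ for some $k\geq C\sqrt n$, then $G$ and $H$ have the same $\Lambda$-distribution.
\item For every sufficiently large $n$, there are $G,H\leq\Sigma_n$ with different $\Lambda$-distributions such that $G\equiv_{k,0}H$ for all $k\leq c\log n/\log\log n$.
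\end{enumerate}
\end{maintheorem}

\begin{remark}
By the orbit formula in \cite[\S3.3]{PMJ}, the groups in Theorem~\ref{thm.perm}-(2) have equally many orbits on $k$-tuples of multisets of any prescribed sizes, although their cycle indices differ.
\end{remark}

\subsection{Tools}\label{ss.tools}

A linear relation among the summands of \eqref{eq.smg} need not be the difference of two groups. Our first tool removes this obstacle. It turns a signed sum of cosets into a pair of groups, and the number of extra dimensions does not depend on the size of the original matrices.

\begin{lemma}\label{lemma.realization}
Let $Q\geq4$ be a power of $2$ and let $K\leq\GL_N(\CC)$ be a finite $2$-group of diagonal matrices. Let $\gamma_1,\ldots,\gamma_M$ be diagonal matrices of $2$-power order such that $M\leq Q$ and $(\gamma_i\gamma_1^{-1})^Q\in K$ for all $i$. Given signs $w_i\in\{\pm1\}$, put
\[ R=\sum_{i=1}^Mw_i\,Z(\gamma_iK), \]
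and assume $\rho(R)\neq0$. Then there are finite diagonal $2$-groups $G,H\leq\GL_{N'}(\CC)$, with $N'\leq N+2Q^2$, such that $\rho(Z_G)\neq\rho(Z_H)$ and $Z_G-Z_H$ lies in the ideal of $\mathcal P_2$ generated by the $\psi_u(R)$, $u$ odd.
\end{lemma}

\begin{proof}
\emph{Step 1: a function supported on $\{0,1\}$.}
Let $\eta$ be a primitive $4Q$th root of unity, and put $a_y=\eta^{1+4y}$ for $y\in\ZZ/Q\ZZ$. Define
\[ \Delta(y,j)=\sum_{\epsilon=\pm1}\epsilon\,x_{\epsilon a_y}x_{-\epsilon a_j}=x_{a_y}x_{-a_j}-x_{-a_y}x_{a_j}. \]
Clearly $\Delta(j,j)=0$. Suppose $y\neq j$. Then $a_y$ is none of $-a_y$, $a_j$, $-a_y^{-1}$, $a_j^{-1}$, the last two being powers of $\eta$ with exponent $3$ modulo $4$. So after applying $\rho$, the variable $x_{a_y}$ divides the first monomial and not the second, and $\rho\Delta(y,j)\neq0$. Put
\[ J=(\ZZ/Q\ZZ)\setminus\{0,1\},\qquad \phi(y)=\prod_{j\in J}\Delta(y,j). \]
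Then $\phi$ vanishes on $J$, while $\rho\phi(0)$ and $\rho\phi(1)$ are non-zero.

\emph{Step 2: two cosets.}
Choose a power $D$ of $2$ such that the orders of $\eta$, of the $\gamma_i$, and of the elements of $K$ all divide $D/2$. Let $\theta$ be a primitive $D$th root of unity. For $y\in(\ZZ/Q\ZZ)^M$, the coset
\[ K_y=K\prod_{i=1}^M(\gamma_i\gamma_1^{-1})^{y_i} \]
is well defined by hypothesis. Let $(i,j)$ range over $\{1,\ldots,M\}\times J$, let the $\epsilon_{ij}$ be arbitrary signs, and put
\begin{align*}
\Gamma&=\Bigl\{\diag\bigl(\beta,\ (\epsilon_{ij}\eta^{4y_i},\ \epsilon_{ij})_{i,j},\ 1\bigr)\ :\ \textstyle\sum_iy_i=0,\ \beta\in K_y\Bigr\},\\
\mathcal C&=\Bigl\{\diag\bigl(\beta,\ (\epsilon_{ij}a_{y_i},\ -\epsilon_{ij}a_j)_{i,j},\ \theta\bigr)\ :\ \textstyle\sum_iy_i=1,\ \beta\in\gamma_1K_y\Bigr\}.
\end{align*}
These matrices have size $N'=N+2M(Q-2)+1\leq N+2Q^2$. Since $J$ is non-empty, each matrix determines its parameters $y$ and $\epsilon$. Multiplication by an element of $\Gamma$ adds the parameters $y$ and multiplies the parameters $\epsilon$. Thus $\Gamma$ is a finite $2$-group and $\mathcal C$ is a coset of it.

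On both sets define
\[ \chi=\prod_{i,j}\epsilon_{ij}\prod_iw_i^{y_i}, \]
which makes sense because $Q$ is even. This is a character of order $2$ on $\Gamma$, and $\chi(gg')=\chi(g)\chi(g')$ for $g\in\Gamma$ and $g'\in\mathcal C$. Let $\Gamma_0$ be its kernel in $\Gamma$. The subsets of $\mathcal C$ on which $\chi=\pm1$ are then cosets $g_\pm\Gamma_0$. Summing first over $\epsilon$ and $\beta$, we find
\[ Z(g_+\Gamma_0)-Z(g_-\Gamma_0)=x_\theta\sum_{y_1+\cdots+y_M=1}Z(\gamma_1K_y)\prod_{i=1}^Mw_i^{y_i}\phi(y_i). \]
By Step 1, only vectors $y\in\{0,1\}^M$ contribute. The number of ones is congruent to $1$ modulo $Q$ and is at most $M\leq Q$, so it equals $1$. For the $i$th unit vector, $\gamma_1K_y=\gamma_iK$. Therefore
\begin{equation}\label{eq.cosets}
Z(g_+\Gamma_0)-Z(g_-\Gamma_0)=x_\theta\,\Phi R,\qquad\text{where }\Phi=\phi(1)\phi(0)^{M-1}.
\end{equation}

\emph{Step 3: two groups.}
Let $G=\langle g_+,\Gamma_0\rangle$ and $H=\langle g_-,\Gamma_0\rangle$. We have $g_\pm^D=1$, and the last diagonal entry shows that $G$ and $H$ are the disjoint unions of the cosets $g_+^u\Gamma_0$ and $g_-^u\Gamma_0$, respectively, for $u\in\ZZ/D\ZZ$. In particular $\#G=\#H$.

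For even $u$ the two cosets coincide, because $g_+g_-^{-1}\in\Gamma$ and $[\Gamma:\Gamma_0]=2$. For odd $u$ the $u$th power map permutes the abelian $2$-group $\Gamma_0$, so $Z(g_\pm^u\Gamma_0)=\psi_uZ(g_\pm\Gamma_0)$. Thus \eqref{eq.cosets} gives
\[ Z(G)-Z(H)=\sum_{u\in(\ZZ/D\ZZ)^\times}x_{\theta^u}\,\psi_u(\Phi)\,\psi_u(R), \]
which lies in the required ideal.

Finally, apply $\rho$. The polynomials $\psi_u(\Phi R)$ involve only the $x_\zeta$ with $\zeta\in\mu_{D/2}$, so the variable $x_\theta$ arises only from $u=\pm1$. These two terms contribute $2x_\theta x_{1/\theta}\,\rho(\Phi)\rho(R)$, which is non-zero.
\end{proof}

Our second tool supplies the signs. The values of a polynomial of degree less than $m-1$ at $m$ points satisfy a linear relation, but its coefficients need not be rational. We replace it by a multilinear relation with coefficients $0,\pm1$, giving up only $o(m)$ in the degree.

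\begin{lemma}\label{lemma.signs}
Fix $l\geq0$ and let $m$ be sufficiently large in terms of $l$. Let $q$ be the power of $2$ with $2m<q\leq4m$, and put
\[ b=\left\lceil\sqrt{(l+4)\,m\log m}\,\right\rceil,\qquad A=\{e^{2\pi ij/q}:1\leq j\leq m\}. \]
There are numbers $w_B\in\{0,\pm1\}$, not all zero, indexed by the $b$-element subsets $B\subseteq A$, such that
\begin{align}
\sum_Bw_B\prod_{c\in B}F(c)\prod_{c\in A\setminus B}E(c)&=0,\label{eq.rel1}\\
\sum_Bw_B\prod_{c\in B}F(c+c^{-1})\prod_{c\in A\setminus B}E(c+c^{-1})&=0\label{eq.rel2}
\end{align}
for all polynomials $F$ of degree at most $m-2b$ and $E$ of degree at most $l$, over any field containing $\CC$.
\end{lemma}

\begin{proof}
We may assume $m>16$, $l\leq b$, and $2b+l<m$. Treat the coefficients of $F$ and $E$ as indeterminates, and lift $e^{2\pi ij/q}$ to $z^j\in\ZZ[z]/(z^q-1)$. For each $B$, the products in \eqref{eq.rel1} and \eqref{eq.rel2} become polynomials over this ring. They are homogeneous of degree $b$ in the $m-2b+1$ coefficients of $F$, and of degree $m-b$ in the $l+1$ coefficients of $E$. Together they are described by a vector of $T$ non-negative integers, where
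\[ T=2q\binom{m-b}{b}\binom{m-b+l}{l}\leq8m^{l+1}\binom{m-b}{b}. \]
If $z$ and all the indeterminates are set to $1$, each of the $m$ factors in either product is at most $2^m$. So every entry of the vector is at most $2^{m^2}$.

To each family of $b$-element subsets of $A$, attach the sum of their vectors. Its entries are at most $2^{m^2+m}$, so there are at most $2^{2m^2T}$ possible sums. On the other hand,
\[ \binom mb\Big/\binom{m-b}{b}\geq\left(1-\frac bm\right)^{-b}\geq e^{b^2/m}\geq m^{l+4}>16m^{l+3}, \]
whence $\binom mb>2m^2T$. Two distinct families therefore have the same sum. Let $w$ be the difference of their indicator functions.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm.main} and \ref{thm.perm}}\label{ss.proofs}

\subsubsection{Diagonal groups}
\begin{proof}[Proof of Theorem~\ref{thm.main}]
The assertion about $k=n$ is Lemma~\ref{lemma.upper}. For the construction, take $m,q,b,A,w$ as in Lemma~\ref{lemma.signs}, let $L\geq2$ be a power of $2$, and set
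\[ N=mL-b,\qquad k=(m-2b-l)L. \]
We choose $m$ and $L$ at the end.

\emph{Step 1: the cosets.}
For $c\in A$, let $\Omega_c=\{\zeta:\zeta^L=c\}$ and fix $r_c\in\Omega_c$. Put $U=\bigsqcup_{c\in A}\Omega_c$ and $\omega=e^{2\pi i/L}$. Divide the coordinates of $\CC^N$ into $b$ short blocks of size $L-1$ and $m-b$ long blocks of size $L$. Let $K\cong\mu_L^m$ be the group acting by an arbitrary scalar from $\mu_L$ on each block.

Given a $b$-element subset $B\subseteq A$, label the short blocks bijectively by $B$ and the long blocks by $A\setminus B$. Let $\gamma_B$ act on the block labelled $c$ by
\[ r_c\diag(\omega,\ldots,\omega^{L-1})\ \text{ if }c\in B,\qquad r_c\diag(1,\omega,\ldots,\omega^{L-1})\ \text{ if }c\notin B. \]
For an element of $\gamma_BK$, the eigenvalues on a long block form all of $\Omega_c$. On a short block one element of $\Omega_c$ is missing, and it runs through $\Omega_c$ as the scalar runs through $\mu_L$. Hence
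\begin{equation}\label{eq.box}
Z(\gamma_BK)=L^{m-b}\prod_{\zeta\in U}x_\zeta\cdot\prod_{c\in B}\Bigl(\sum_{\zeta\in\Omega_c}x_\zeta^{-1}\Bigr).
\end{equation}
Put $R=\sum_Bw_BZ(\gamma_BK)$. Different sets $B$ give disjoint sets of monomials, so $R\neq0$. Since $A$ lies in the open upper half plane, $U\cap U^{-1}=\emptyset$. Thus $\rho$ is injective on polynomials in the $x_\zeta$ with $\zeta\in U$, and $\rho(R)\neq0$.

\emph{Step 2: vanishing.}
Define
\[ P(z)=\prod_{i=1}^k(1-zt_i)\prod_{j=1}^l\bigl(1+zv_j+\cdots+(zv_j)^{L-1}\bigr),\qquad E(z)=\prod_{j=1}^l(1-zv_j^L). \]
Then $\deg P\leq(m-2b)L$, and $\ev_{k,l}(x_\zeta)^{-1}=P(\zeta)/E(c)$ for $\zeta\in\Omega_c$. The sum $\sum_{\zeta\in\Omega_c}\zeta^a$ equals $Lc^{a/L}$ if $L\mid a$ and is zero otherwise. It follows that $\sum_{\zeta\in\Omega_c}P(\zeta)=F(c)$ for a polynomial $F$ of degree at most $m-2b$ that does not depend on $c$. By \eqref{eq.box},
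\[ \ev_{k,l}(R)=\frac{L^{m-b}\prod_{\zeta\in U}\ev_{k,l}(x_\zeta)}{\prod_{c\in A}E(c)}\ \sum_Bw_B\prod_{c\in B}F(c)\prod_{c\in A\setminus B}E(c), \]
and this is zero by \eqref{eq.rel1}.

For $\ev_{k,l}\circ\rho$, we must replace $P(\zeta)$ by $P(\zeta)P(\zeta^{-1})$ and $E(c)$ by $E(c)E(c^{-1})$. The Laurent polynomial $P(z)P(z^{-1})$ is invariant under $z\mapsto z^{-1}$, and its exponents have absolute value at most $(m-2b)L$. Its sum over $\Omega_c$ is therefore a fixed polynomial of degree at most $m-2b$ in $c+c^{-1}$. Likewise, $E(c)E(c^{-1})$ is a fixed polynomial of degree at most $l$ in $c+c^{-1}$. The same computation, now using \eqref{eq.rel2}, gives $\ev_{k,l}(\rho R)=0$.

\emph{Step 3: the groups.}
Let $Q$ be the power of $2$ with $m^b\leq Q<2m^b$. At most $Q$ of the $w_B$ are non-zero, and $q\mid Q$. On each block, $\gamma_B\gamma_{B'}^{-1}$ is a scalar of the form $r_c/r_{c'}$, and $(r_c/r_{c'})^{QL}=(c/c')^Q=1$. Hence $(\gamma_B\gamma_{B'}^{-1})^Q\in K$.

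Lemma~\ref{lemma.realization} now gives diagonal $2$-groups $G,H$ in dimension at most $mL+8m^{2b}$, with $\rho(Z_G)\neq\rho(Z_H)$ and so also $Z_G\neq Z_H$. By Step 2 and \S\ref{ss.galois}, both $\ev_{k,l}$ and $\ev_{k,l}\circ\rho$ kill $Z_G-Z_H$. These are properties (1) and (2). They persist in every larger dimension, since adding a trivial summand multiplies $Z_G$ and $Z_H$ by $x_1$.

\emph{Step 4: the parameters.}
Given a large $n$, put
\[ m_0=\frac{(\log n)^2}{400(l+4)(\log\log n)^3}. \]
Let $L$ be the power of $2$ with $m_0\leq(n-\sqrt n)/L<2m_0$, and let $m=\lfloor(n-\sqrt n)/L\rfloor$. Then $m\to\infty$ and $\log m\leq2\log\log n$, so
\[ b\log m\leq(1+o(1))\sqrt{2(l+4)m_0}\,(2\log\log n)^{3/2}=\left(\tfrac15+o(1)\right)\log n. \]
Thus $8m^{2b}\leq\sqrt n$ for large $n$, and $mL+8m^{2b}\leq n$. Finally, since $L\leq n/m$,
\[ n-k\leq\sqrt n+(2b+l+1)L=O_l\left(n\sqrt{\frac{\log m}{m}}\right)=O_l\left(\frac{n(\log\log n)^2}{\log n}\right).\qedhere \]
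\end{proof}

\subsubsection{Rational groups}
\begin{proof}[Proof of Theorem~\ref{thm.perm}-(1)]
For $g\in\GL_n(\QQ)$ of finite order, $\det(1-tg)$ has degree $n$ and constant term $1$, and is a product of cyclotomic polynomials up to sign. At most $\sqrt n$ of its factors have degree exceeding $\sqrt n$. The number of $d$ with Euler function $\varphi(d)\leq\sqrt n$ is $O(\sqrt n)$ \cite{Bateman}. So it has at most $C\sqrt n$ distinct irreducible factors, for an absolute constant $C$.

Let $\nu(P)$ be the proportion of $g\in G$ with $\det(1-tg)=P$, minus the corresponding proportion in $H$. The hypothesis reads
\begin{equation}\label{eq.rational}
\sum_P\frac{\nu(P)}{P(t_1)\cdots P(t_k)}=0.
\end{equation}
Fix one of these polynomials $P_0$. Choose one root $\zeta_i$ of each of its distinct irreducible factors, where $1\leq i\leq j\leq k$, and let $d_i$ be its multiplicity. For $i\leq j$, take the coefficient of $(t_i-\zeta_i)^{-d_i}$ in the Laurent expansion of \eqref{eq.rational} at $t_i=\zeta_i$. For $i>j$, set $t_i=0$.

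The term of $P_0$ becomes $\nu(P_0)$ times a non-zero number. The term of $P$ vanishes unless every $\zeta_i$ is a root of $P$ of multiplicity at least $d_i$. As $P$ is rational, this forces $P_0\mid P$, and then $P=P_0$. Hence $\nu(P_0)=0$.
\end{proof}

\subsubsection{Permutation groups}
\begin{proof}[Proof of Theorem~\ref{thm.perm}-(2)]
Since we may add fixed points, it suffices to construct, for each $k\geq2$, a suitable pair of degree $\exp(O(k\log k))$.

\emph{Step 1: a relation among cosets.}
For $m\geq3$, let $\Gamma=\Sigma_2\times\cdots\times\Sigma_{m+1}$ act on $N=m(m+3)/2\leq m^2$ points. For $\alpha\in\FF_2^m$, let $\Gamma_\alpha$ be the set of elements whose components have parities $\alpha$. Then $Z(\Gamma_\alpha)$ is the product over $j$ of the enumerator of the even or the odd permutations in $\Sigma_j$. The variable $x_{\exp(2\pi i/j)}$ occurs in exactly one of these two non-zero polynomials, and in none of those for smaller $j$. By induction on $m$, the $2^m$ polynomials $Z(\Gamma_\alpha)$ are linearly independent.

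Put $D(t)=\prod_{a=1}^N(1-t^a)^N$. For $g\in\Gamma$, the quotient $D(t)/\det(1-tg)$ has degree at most $N^3$ and is a product of at most $N^2$ binomials $1-t^a$. So for any $\mathcal F\subseteq\FF_2^m$,
\[ D(t_1)\cdots D(t_k)\sum_{\alpha\in\mathcal F}\ev_{k,0}Z(\Gamma_\alpha) \]
is described by $(N^3+1)^k$ integers of absolute value at most $N!\,2^{kN^2}$. The logarithm of the number of such polynomials is $m^{O(k)}$, whereas there are $2^{2^m}$ sets $\mathcal F$. Taking $m=\lceil C'k\log k\rceil$ with $C'$ a large absolute constant, two distinct sets give the same polynomial. Their difference is a polynomial
\[ R=\sum_{i=1}^Mw_iZ(\Gamma_{\alpha_i})\neq0,\qquad w_i=\pm1,\quad M\leq2^m, \]
with $\ev_{k,0}(R)=0$. Setting all $t_i=0$ shows that $M\geq2$.

\emph{Step 2: the groups.}
Let $\widetilde\Gamma$ be the group of triples $(g,y,\epsilon)$, where $y\in\FF_2^M$, $g\in\Gamma_{\sum y_i\alpha_i}$, and $\epsilon=(\epsilon_{ij})_{1\leq i<j\leq M}$ has entries in $\FF_2$. It acts on the original $N$ points through $g$. For each $i<j$, let it also act on four new copies of $\FF_2$, by translation by
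\[ \epsilon_{ij}+y_i,\qquad\epsilon_{ij}+y_j,\qquad\epsilon_{ij},\qquad\epsilon_{ij}. \]
This action is faithful, of degree at most $m^2+4^{m+1}=\exp(O(k\log k))$. Let $G$ and $H$ be the kernels of the non-trivial characters
\[ \chi=(-1)^{\sum\epsilon_{ij}}\prod_iw_i^{y_i}\qquad\text{and}\qquad(-1)^{\sum y_i}\chi. \]
Then $\#G=\#H$, and $Z(G)-Z(H)$ is the sum of $\chi(\tilde g)x^{\tilde g}$ over the $\tilde g\in\widetilde\Gamma$ with $\sum y_i=1$.

Write $X_0=x_1^2$ and $X_1=x_1x_{-1}$, with indices in $\FF_2$. Summing over $\epsilon_{ij}$ produces the factor
\[ \Delta(y_i,y_j)=X_{y_i}X_{y_j}X_0^2-X_{y_i+1}X_{y_j+1}X_1^2, \]
which is symmetric and vanishes exactly when $y_i=y_j=1$. So only the unit vectors $y$ contribute, and
\[ Z(G)-Z(H)=\Delta(0,0)^{\binom{M-1}{2}}\Delta(0,1)^{M-1}R. \]
This is non-zero and is killed by $\ev_{k,0}$.
\end{proof}

\section{\texorpdfstring{$\Lambda$}{Lambda}-distributions and isospectrality}\label{s.spectral}

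In this section we show that, for quotients of spheres, the number of variables corresponds to the number of rows of a Schur bundle.

\subsection{Schur bundles}

\begin{definition}
Let $n\geq2$, let $G\leq\SO(2n)$ be finite, and let $\tau$ be a partition. The \emph{Schur bundle} $\mathcal E_\tau$ is obtained by applying $S_\tau$ to the complexified cotangent bundle of $S^{2n-1}$. The \emph{$\tau$-spectrum} of the spherical orbifold $G\backslash S^{2n-1}$ is the spectrum, with multiplicities, of the Casimir Laplacian on the $G$-invariant sections of $\mathcal E_\tau$.
\end{definition}

When $\tau$ is a single column, this operator is the Hodge Laplacian on forms; see \cite[\S\S4--5]{Survey}. Every tensor bundle of rank $r$ is a direct sum of bundles $\mathcal E_\tau$ with at most $r$ rows.

We use the following classical facts \cite{GW,Proctor}. The irreducible representations $V_\lambda$ of $\Or(N)$ are indexed by the partitions whose first two columns have total length at most $N$. Moreover:
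\begin{enumerate}
\item[(a)] $S_\lambda\CC^N$ is a sum of representations $V_\mu$ with $\mu\subseteq\lambda$, and $V_\lambda$ occurs exactly once when $\lambda$ is an index.
\item[(b)] The restriction of $V_\lambda$ to $\Or(N-1)$ is the multiplicity-free sum of the $V_\mu$, over the indices $\mu$ with $\lambda_1\geq\mu_1\geq\lambda_2\geq\mu_2\geq\cdots$.
\item[(c)] For $N=2n$, every irreducible representation is $V_\lambda$ or $V_\lambda\otimes\det$ for some $\lambda$ with at most $n$ rows. The Casimir eigenvalue of both is $\sum_i\lambda_i(\lambda_i+2n-2i)$.
\end{enumerate}

\begin{lemma}\label{lemma.dictionary}
Let $G,H\leq\SO(2n)$ be finite, with $n\geq2$.
\begin{enumerate}
\item If $G\equiv_{k,l}H$ with $k\geq1$, then the two quotients of $S^{2n-1}$ have the same $\tau$-spectrum whenever $\tau_k\leq l$.
\item If $Z_G\neq Z_H$, then their $\tau$-spectra differ for some $\tau$ with at most $n-1$ rows.
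\end{enumerate}
\end{lemma}
\begin{proof}
Put $\delta(\lambda)=\dim V_\lambda^G-\dim V_\lambda^H$. By Frobenius reciprocity, $V_\lambda$ occurs in the sections of $\mathcal E_\tau$ with multiplicity
\[ a_\tau(\lambda)=\dim\mathrm{Hom}_{\Or(2n-1)}(V_\lambda,S_\tau\CC^{2n-1}). \]
The multiplicities of an eigenvalue on the two quotients differ by $\sum a_\tau(\lambda)\delta(\lambda)$, summed over the $\lambda$ with that Casimir eigenvalue. Write $\lambda^-=(\lambda_2,\lambda_3,\ldots)$. By (a) and (b), $a_\tau(\lambda)\neq0$ implies $\lambda^-\subseteq\tau$.

In case (1), \eqref{eq.hook}, (a), and induction on $|\lambda|$ give $\delta(\lambda)=0$ whenever $\lambda_{k+1}\leq l$. This covers every $\lambda$ with $a_\tau(\lambda)\neq0$, since then $\lambda_{k+1}\leq\tau_k\leq l$.

In case (2), some $\delta(\lambda)$ is non-zero by (a), and by (c) we can take $\lambda$ to have at most $n$ rows. Among such $\lambda$, choose one with $|\lambda^-|$ minimal, and put $\tau=\lambda^-$. Then $a_\tau(\lambda)>0$ by (a) and (b). If $a_\tau(\nu)\delta(\nu)\neq0$, then $\nu^-\subseteq\tau$, so $\nu$ has at most $n$ rows, and minimality gives $\nu^-=\tau$. Such partitions differ only in their first row, so their Casimir eigenvalues are distinct by (c). The eigenvalue attached to $\lambda$ therefore has different multiplicities on the two quotients.
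\end{proof}

\subsection{The number of rows}

\begin{maintheorem}[Isospectrality on bundles with many rows]\label{thm.spectral}\hfill
\begin{enumerate}
\item Fix $l\geq0$. For all sufficiently large $n$ and some $k\geq n-C_l\,n(\log\log n)^2/\log n$, there are two quotients of $S^{2n-1}$ by finite abelian subgroups of $\SO(2n)$ whose $\tau$-spectra agree whenever $\tau_k\leq l$, but do not agree for all $\tau$.
\item If $n\geq2$ and two quotients of $S^{2n-1}$ by finite subgroups of $\SO(2n)$ have the same $\tau$-spectrum for all $\tau$ with at most $n-1$ rows, then they do so for all $\tau$.
\item If $n+3\geq7$ is prime, then there are non-isometric lens spaces of dimension $2n-1$ whose $\tau$-spectra agree for all $\tau$ with at most $\lfloor(n-1)/3\rfloor$ rows.
\end{enumerate}
\end{maintheorem}

With $l=1$, the orbifolds in (1) are simultaneously isospectral on forms of every degree and on all Schur bundles with fewer than $k$ rows.

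For (3) we use cyclic groups from the family in \cite{LMR,DD}. Let $p$ be an odd prime and $\zeta=e^{2\pi i/p^2}$. For a proper subset $B\subset\FF_p$, let
\[ g_B=\diag(\zeta^{1+pa})_{a\in\FF_p\setminus B},\qquad G_B=\langle g_B\rangle. \]
All the exponents are prime to $p$, so $G_B$ has order $p^2$ and acts freely on the unit sphere.

\begin{lemma}\label{lemma.cyclic}
Let $B,B'$ be proper subsets of $\FF_p$ of the same size.
\begin{enumerate}
\item If $k\cdot\#B<p$, then $G_B\equiv_{k,0}G_{B'}$ and $(G_B)_\RR\equiv_{k,0}(G_{-B})_\RR$.
\item If $B'$ is not a translate of $B$, then $\rho(Z_{G_B})\neq\rho(Z_{G_{B'}})$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), put $\omega=\zeta^p$ and $P(z)=\prod_{i=1}^k(1-zt_i)$. If $p\mid u$, then $g_B^u$ is the scalar $\zeta^u$, whose contribution depends only on $\#B$. Now let $u\in\ZZ/p^2\ZZ$ run over a fixed non-zero class $r$ modulo $p$. Then $z=\zeta^u$ runs over $\Omega=\{z:z^p=\omega^r\}$, and the eigenvalues of $g_B^u$ are the elements of $\Omega$ other than the $z\omega^{r\beta}$ with $\beta\in B$. These matrices contribute
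\[ \prod_{\xi\in\Omega}P(\xi)^{-1}\cdot\sum_{z\in\Omega}F_B(z),\qquad\text{where }F_B(z)=\prod_{\beta\in B}P(z\omega^{r\beta}), \]
to $\ev_{k,0}Z(G_B)$. If all exponents of a Laurent polynomial lie strictly between $-p$ and $p$, then its sum over $\Omega$ is $p$ times its constant term. This applies to $F_B$, whose constant term is $1$, and proves the first claim.

For the second claim, replace $P(z)$ by $P(z)P(z^{-1})$. The exponents of $F_B$ still have absolute value at most $k\cdot\#B$, and now $F_{-B}(z)=F_B(z^{-1})$. So the constant terms agree.

Part (2) is essentially in \cite[\S5]{DD}. If the enumerators are equal, then for some $u$ the multisets $\{\pm u(1+pa)\}_{a\notin B}$ and $\{\pm(1+pa)\}_{a\notin B'}$ agree modulo $p^2$. Thus $u\equiv\pm1\pmod p$, and we may assume $u=1+pd$. Comparing the entries congruent to $1$ modulo $p$ gives $B+d=B'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.spectral}]
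Part (1) follows by applying Lemma~\ref{lemma.dictionary} to the groups $G_\RR,H_\RR$ of Theorem~\ref{thm.main}. In part (2), Lemma~\ref{lemma.dictionary}-(2) gives $Z_G=Z_H$, and then Lemma~\ref{lemma.dictionary}-(1) applies for every $k$.

For part (3), take $p=n+3$, $B=\{0,1,3\}$, and $k=\lfloor(p-1)/3\rfloor$. By Lemmas~\ref{lemma.cyclic}-(1) and \ref{lemma.dictionary}-(1), the lens spaces defined by $G_B$ and $G_{-B}$ have the same $\tau$-spectrum when $\tau$ has at most $k-1=\lfloor(n-1)/3\rfloor$ rows.

If $-B$ were a translate of $B$, then a reflection of $\FF_p$ would preserve $B$, so one element of $B$ would be the average of the other two. This requires $p$ to divide $1$, $4$, or $5$. By Lemma~\ref{lemma.cyclic}-(2), the two groups are thus not conjugate in $\Or(2n)$, and the lens spaces are not isometric.
\end{proof}

\subsection{Examples}

\begin{example}\label{example.half}
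For a prime $p\geq5$, Lemma~\ref{lemma.cyclic} with $B=\{3,4\}$ and $B'=\{2,4\}$ gives explicit cyclic groups showing that $\kappa(p-2)\geq(p+1)/2$. For $p=5$ these are the groups of Example~\ref{example.intro}. They contain the scalars $\mu_5$, so their first non-constant invariants have degree at least $5$. Listing the invariant monomials, the terms of degree $5$ in the two $\sigma$-moment generating functions are
\[ 2h_{(4,1)}+h_{(3,2)}+h_{(2,2,1)}\qquad\text{and}\qquad h_{(4,1)}+2h_{(3,2)}+h_{(3,1,1)}. \]
By the Jacobi--Trudi formula, their difference is $s_{(2,2,1)}$.
\end{example}

\begin{example}
The lens spaces in Theorem~\ref{thm.spectral}-(3) are also isospectral on forms of every degree, by \cite[Theorem~1]{DD}. Already for $p=7$, in dimension $7$, the proof of Lemma~\ref{lemma.dictionary} shows that the two groups have invariants of the same dimension in every $V_\lambda$ with at most two rows. They are therefore isospectral on symmetric tensors of every rank, and on the trace-free ones. The survey \cite[\S5]{Survey} asks whether isospectral lens spaces exist for bundles governed by such two-row representations.
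\end{example}

\end{document}
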